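# How Far Do the Euclidean Likelihood Weights Move? A Sharp Bound for Bivariate Extremes and a Breakdown in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum Euclidean likelihood estimator of a spectral measure $H$ reweights rank-based pseudo-angles until they satisfy a moment constraint. We ask how far the weights have to move. For bivariate extremes, the Euclidean likelihood ratio statistic converges to $c(H)\chi^2_1$, and we show that the range of $c(H)$ is exactly $[0,1-\log 2)$. In dimension three there is no such bound, and enforcing the constraint can multiply the asymptotic variance by an arbitrarily large factor. When one component is, in the tail, an average of the other two, Euclidean and empirical likelihood are no longer equivalent: with $k$ exceedances, their errors are of order $1/\log k$ and at most $1/\sqrt k$, respectively. Within the Cressie–Read family, the Euclidean index marks the boundary between consistency and inconsistency.

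## 1 Introduction

Dependence between extremes is described by the spectral measure, the limit law of the direction of a standardized random vector given that the vector is large. Standardizing the margins fixes the mean of this law. In practice the margins are standardized by ranks, and the observed directions miss the prescribed mean by a random amount.

Einmahl and Segers (2009) remove this defect from the estimator of Einmahl et al. (2001) by empirical likelihood. De Carvalho et al. (2013) use Euclidean likelihood, which gives explicit weights, and prove that the two corrections are asymptotically equivalent in the bivariate case. They consider the effect of the correction too complicated to assess theoretically, and they suggest that the equivalence extends to the Cressie–Read family. Lhaut and Segers (2023, 2024) refine the bivariate theory and extend the equivalence to all $L_p$ norms. In higher dimensions, Clémençon et al. (2023) give concentration bounds for the uncorrected estimator, and both corrections are offered by the function `angmeas` of the R package `mev`.

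Here we study the size of the correction, measured by the squared distance between the Euclidean weights and the uniform ones. For independent draws from a bivariate spectral measure this statistic is asymptotically $\chi^2_1$. With ranks it is smaller by a factor that is always below $1-\log2\approx0.307$, and this constant is sharp. In dimension three the ranks can have the opposite effect, and we determine how strongly they can slow down the reweighted estimators.

Estimated nuisance parameters are known to turn Wilks' limit into a weighted sum of chi-squared variables (Hjort et al., 2009). Our contribution is the range of the weights. Ranks are also known to reduce the variance of the empirical copula under a positive dependence condition (Genest and Segers, 2010), whereas our bound needs no condition on the dependence. Finally, members of the Cressie–Read family agree in regular problems (Baggerly, 1998) and can differ when the moment condition is false (Schennach, 2007). In our setting the condition is true and the moment functions are bounded.

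Sections 2 and 3 set up the framework and the estimators. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. Appendix A contains their proofs, and Appendix B two lemmas on singular spectral measures.

## 2 Background

Let $X_1,\dots,X_n$ be independent copies of a random vector in $\mathbb R^d$ with continuous margins $F_1,\dots,F_d$, and put $X^*_{ij}=1/\{1-F_j(X_{ij})\}$. A nonzero $z\in[0,\infty)^d$ has pseudo-radius and pseudo-angle
$$r(z)=\frac1d\sum_jz_j,\qquad w(z)=\frac z{r(z)}\in\mathbb S=\Big\{w\ge0:\sum_jw_j=d\Big\}.$$
This angle is $d$ times the usual one, which shortens the formulas.

Write $Hf=\int f\,\mathrm dH$ and $W_i=w(X_i^*)$. The distribution has spectral measure $H$, a probability measure on $\mathbb S$, if
$$\Delta(t)=\sup_{s\ge t/2}\,\sup_f\big|s\,E[f(W_1)I\{r(X_1^*)>s\}]-Hf\big|\to0,\qquad t\to\infty,$$
where $f$ ranges over the $1$-Lipschitz functions bounded by one. This is the usual domain-of-attraction condition (de Haan and Ferreira, 2006, Ch. 6). The only restriction on $H$ is
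$$\int w_j\,\mathrm dH(w)=1,\qquad j=1,\dots,d.\tag{1}$$
The exponent measure $\mu$ is the image of $r^{-2}\mathrm dr\,\mathrm dH(w)$ under $z=rw$. It satisfies $\mu(z_j>x)=1/x$.

Let $N_{ij}=\#\{l:X_{lj}\ge X_{ij}\}$, and choose a level $m=m_n\to\infty$ with $m/n\to0$. The rank-based pseudo-angles and the set of exceedances are defined by
$$\hat Z_{ij}=m/N_{ij},\qquad\hat W_i=w(\hat Z_i),\qquad K=\{i:r(\hat Z_i)>1\},\qquad k=|K|.$$
The angles do not depend on $m$, and $K$ increases with $m$. A bar denotes an average over $K$, so the empirical spectral measure is given by $\dot Hf=\bar f=k^{-1}\sum_{i\in K}f(\hat W_i)$.

## 3 The Euclidean Likelihood Estimator and Its Relatives

Let $\xi(w)=(w_1-1,\dots,w_{d-1}-1)^\top$ and $\xi_i=\xi(\hat W_i)$. The estimators below put mass $p_i$ at $\hat W_i$, $i\in K$, subject to
$$\sum p_i=1,\qquad\sum p_i\xi_i=0.\tag{2}$$
The maximum Euclidean likelihood estimator $\hat H$ minimizes $\sum(kp_i-1)^2$ over real weights. If $S$ is the covariance matrix of $\xi$ under $\dot H$, the minimizer and the minimum are
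$$k\hat p_i=1-\bar\xi^{\top}S^{-1}(\xi_i-\bar\xi),\qquad T_n=\sum(k\hat p_i-1)^2=k\,\bar\xi^{\top}S^{-1}\bar\xi.\tag{3}$$
The statistic $T_n$ is minus twice the Euclidean loglikelihood ratio (Owen, 2001).

For $\alpha\in\mathbb R$, define $\varphi_\alpha$ by $\varphi_\alpha(1)=\varphi_\alpha'(1)=0$ and $\varphi_\alpha''(x)=x^{\alpha-2}$. Following Cressie and Read (1984), let $\hat H_\alpha$ minimize $\sum\varphi_\alpha(kp_i)$ over nonnegative weights satisfying (2). Empirical likelihood is the case $\alpha=0$ and exponential tilting is $\alpha=1$. The estimator $\hat H$ corresponds to $\alpha=2$ without the sign restriction.

## 4 Large-Sample Theory

Let $\mathbb G$ be the centered Gaussian process on $L^2(\mu)$ whose covariance is the inner product. For $f\in C^2(\mathbb S)$, put $D_jf(w)=w_j\,\partial_j(f\circ w)(w)$ and
$$\psi_f(z)=f(w(z))\,I\{r(z)>1\}-\sum_jA_j(z_j),$$
$$A_j(x)=\int_{0<w_j<x}w_j\Big\{\frac{w_j}{d}f(w)+D_jf(w)\log\frac x{w_j}\Big\}\,\mathrm dH(w).\tag{4}$$
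Set $\beta(f)=\mathbb G(\psi_{f-Hf})$.

We call $H$ *regular* if $\Sigma=H(\xi\xi^\top)$ is nonsingular. In that case $f^\perp$ denotes $f$ minus the affine function closest to it in $L^2(H)$. The following proposition is a routine counterpart of the bivariate results cited above. We prove it because we need it without a density.

**Proposition 1 (Smooth averages).** *Suppose $\sqrt m\,\Delta(n/m)\to0$. Then $k/m\to1$ in probability and, jointly for finitely many $f\in C^2(\mathbb S)$,*
$$\sqrt k(\dot Hf-Hf)\rightsquigarrow\beta(f).$$
*If $H$ is regular, then for every $\alpha$ both $\sqrt k(\hat Hf-Hf)$ and $\sqrt k(\hat H_\alpha f-Hf)$ converge in law to $\beta(f^\perp)$. Moreover, $T_n$ and $2\min\sum\varphi_\alpha(kp_i)$ converge in law to $\beta(\xi)^\top\Sigma^{-1}\beta(\xi)$.*

### 4.1 Bivariate Extremes

For $d=2$, write $w=(1+u,1-u)$. Every $H$ other than the point mass at $u=0$ is regular, and Proposition 1 gives
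$$T_n\rightsquigarrow c(H)\chi^2_1,\qquad c(H)=\operatorname{var}\beta(u)/H(u^2).$$

**Theorem 1 (Sharp Wilks constant).** *As $H$ ranges over the nondegenerate bivariate spectral measures, $c(H)$ ranges over exactly $[0,1-\log2)$.*

So Wilks' theorem fails for every $H$, and always on the conservative side. A nominal 5% test of (1), by Euclidean or empirical likelihood, has asymptotic size below $0.0005$. The smallest critical value with asymptotic level 5% for every $H$ is $(1-\log2)\times3.84\approx1.18$.

The theorem also bounds the term that the correction adds to the limit process, which is the subject of the question raised by de Carvalho et al. (2013, §4). For bounded, $H$-almost everywhere continuous $f$, formula (3) gives
$$\sqrt k(\hat Hf-\dot Hf)\rightsquigarrow-\beta(u)\,H(fu)/H(u^2).$$
The variance of this limit is $c(H)$ times its value under independent sampling from $H$. In particular it is at most $(1-\log2)\operatorname{var}_Hf$.

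### 4.2 Trivariate Extremes

Let $d=3$ and $v(w)=w_1-w_2$.

**Theorem 2 (Unbounded loss).** *For every $M>0$ there is a trivariate spectral measure with a smooth positive density such that $\Sigma^{-1}\operatorname{var}\beta(\xi)$ has an eigenvalue larger than $M$ and, for $f=v^2$,*
$$\operatorname{var}\beta(f^\perp)>M\operatorname{var}\beta(f).$$

These measures are close to singular ones, to which we now turn. A nondegenerate $H$ with singular $\Sigma$ lives on a chord through $(1,1,1)$. Unless two coordinates coincide on the chord, we can relabel so that it is the zero set of
$$y(w)=\sum_j\theta_jw_j,\qquad\theta=(\tau,1-\tau,-1),\qquad0<\tau<1.$$

**Condition S.** The measure $H$ is concentrated on $\{y=0\}$, its support contains at least three points with positive coordinates, and $m\,\Delta(n/m)\to0$.

The last requirement holds whenever $m$ grows slowly enough. The pair $(v,y)$ gives affine coordinates on $\mathbb S$, and (1) reads $Hv=Hy=0$.

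Under Condition S we put $f^\perp=f-Hf-v\,H(fv)/H(v^2)$. We call $f\in C^2(\mathbb S)$ *curved* if $H(f^\perp v^2)\ne0$; the function $v^2$ is an example. Define the Brownian motions $B_j(x)=x\,\mathbb G(I\{z_j>x\})$ and
$$Y(z)=-\sum_j\theta_j\,w_j(z)\,B_j(z_j),\qquad\kappa=\int E\,Y(w)^2\,\mathrm dH(w).$$

**Theorem 3 (Logarithmic rate).** *Under Condition S we have $\kappa>0$ and, for $f\in C^2(\mathbb S)$,*
$$(\log k)(\hat Hf-Hf)\rightsquigarrow-\frac{\beta(y)\,\beta(f^\perp y)}\kappa,\qquad\frac{\log k}k\,T_n\rightsquigarrow\frac{\beta(y)^2}\kappa.$$
*For curved $f$, the normal vector $(\beta(y),\beta(f^\perp y))$ is nondegenerate, so both limits are almost surely nonzero. Moreover, $\min_ik\hat p_i\to-\infty$ in probability.*

In particular, some weights are negative with probability tending to one. In the next theorem, $U_n\asymp_P\delta_n$ means that $U_n/\delta_n$ and $\delta_n/U_n$ are both $O_P(1)$.

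**Theorem 4 (The Cressie–Read family).** *Under Condition S, each $\hat H_\alpha$ exists with probability tending to one. For curved $f$,*
$$\hat H_\alpha f-Hf\quad\begin{cases}=O_P(k^{-1/2}),&\alpha<1,\\ \asymp_Pk^{-1/2}\log k,&\alpha=1,\\ \asymp_Pk^{\alpha/2-1},&1<\alpha<2,\\ \text{does not tend to }0\text{ in probability},&\alpha>2.\end{cases}$$

The mechanism is as follows. Ranks push an angle with pseudo-radius $r$ off the chord by about $\sqrt{r/m}$, and the constraint $\sum p_iy(\hat W_i)=0$ makes the weights respond to this noise. Since $r$ is unit Pareto, the noise has tail index two. The dual of the optimization problem involves its moment of order $\alpha/(\alpha-1)$ when $\alpha>1$. For $\alpha>2$ that moment is finite and the whole sample is reweighted. For $\alpha<2$ the largest observations absorb the constraint. At $\alpha=2$ the moment diverges logarithmically.

## 5 Examples

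**The origin of $1-\log2$.** Let $u$ take the values $-1,0,1$ with probabilities $\pi/2,1-\pi,\pi/2$. This is the symmetric Marshall–Olkin model. We show in Appendix A that
$$c(H)=(1-\pi)^2(1-\log2),\qquad0<\pi\le1.\tag{5}$$
Informally, take $\pi$ small and consider an observation that is extreme only in its first coordinate, with rank $sm$. It adds one to $\sum_Ku(\hat W_i)$ if $s<1/2$. It also increases by one the first rank of each smaller observation on the diagonal, which adds about $\frac12\log s$ in total. The two effects partly cancel, and $2\int_0^1\{I(s<1/2)+\frac12\log s\}^2\,\mathrm ds=1-\log2$.

**Appending a total.** Let $R$ be unit Pareto, and let $V$ be uniform on $[-1,1]$ and independent of $R$. Suppose we record the two losses $R(1\pm V/2)$ and their total $2R$. Then $H$ is the law of $(1+V/2,1-V/2,1)$, and $\Delta(t)=0$ for large $t$. Condition S holds with $\tau=1/2$ for every intermediate sequence $m$. The empirical spectral measure and the empirical likelihood estimator recover $H(v^2)=1/3$ with error $O_P(k^{-1/2})$. The error of the Euclidean estimator is of exact order $1/\log k$.

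## 6 Discussion

In two dimensions, ranks remove more than a fraction $\log2$ of the variance of the moment defect before any weight is changed. In three dimensions they can create a defect in a direction where the true angles hardly vary. A small eigenvalue of $S$ is therefore a reason to distrust the correction. At the singular measures considered here, empirical likelihood keeps the rate $\sqrt k$, although Theorem 2 shows that it too can lose much efficiency at regular measures nearby.

Some questions remain. Theorem 1 bounds the bivariate correction but does not say when it lowers the total variance, and its constant is specific to the $L_1$ norm. Theorem 4 does not cover $\alpha=2$ with nonnegative weights, nor does it give the limit law for $\alpha<1$.

## Appendix A: Proofs

Throughout, $C$ denotes a constant that may change from line to line. Put $Z_i=(m/n)X_i^*$, $r_i=r(Z_i)$ and
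$$e_j(x)=\frac xm\,\#\{l:Z_{lj}\ge x\}-1,\qquad x\ge m/n,$$
with $e_j(x)=0$ for smaller $x$. Write $e_{ij}=e_j(Z_{ij})$ and $\epsilon_i=\max_j|e_{ij}|$. Then $\hat Z_{ij}=Z_{ij}/(1+e_{ij})$, and $e_{ij}$ does not depend on $m$.

The process $e_j$ is a martingale in $x$. Given $Z_i$, the variable $N_{ij}-1$ is binomial with parameters $n-1$ and $m/(nZ_{ij})$. Doob's inequality and binomial moment bounds give, for $s\ge1$, $M\le dm$ and $r_i\le m$,
$$E\sup_{x\le M}|e_j(x)|^s\le C(M/m)^{s/2},\qquad E(\epsilon_i^s\mid Z_i)\le C(r_i/m)^{s/2}.\tag{6}$$
We also have $nP(r_1>x)\le dm/x$. Integrating the second bound in (6) therefore yields, for $1\le s<2$ and $M\ge1$,
$$E\sum_{r_i>M}(1\wedge\epsilon_i)^s\le C(m/M)^{1-s/2}.\tag{7}$$
For $f\in C^2(\mathbb S)$,
$$|f(\hat W_i)-f(W_i)|\le C(1\wedge\epsilon_i),\qquad\Big|f(\hat W_i)-f(W_i)+\sum_jD_jf(W_i)e_{ij}\Big|\le C\epsilon_i^2.\tag{8}$$
This is Taylor's formula if $\epsilon_i\le1/2$, and it is trivial otherwise.

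We use three standard facts.

* The measure $m^{-1}\sum\delta_{Z_i}$ converges weakly in probability to $\mu$ on each set $\{a<r\le b\}$ with $a>0$.
* The processes $\sqrt m\,e_j$ converge to $B_j$, locally uniformly on $[0,\infty)$. Jointly, the centered sums $m^{-1/2}\sum f(W_i)I(r_i>1)$ converge to $\mathbb G(fI\{r>1\})$. This follows from Lindeberg's theorem and the tightness of the uniform tail empirical process, with (6) controlling small $x$.
* At levels $m$ and $m'\to\infty$ with $m'/m\to0$, these limits hold jointly and are independent, because the cross-covariances are $O(\sqrt{m'/m})$.

### Proof of Proposition 1

Write $\hat r_i=r(\hat Z_i)=r_i\,d^{-1}\sum_jW_{ij}/(1+e_{ij})$. By (6), $\hat r_i/r_i=1+O_P(m^{-1/2})$ uniformly over $r_i\le2$. Since $x/\{1+e_j(x)\}$ is nondecreasing, all indices with $r_i>2$ belong to $K$ with probability tending to one. Hence $K$ and $\{i:r_i>1\}$ differ only in indices with $\sqrt m\log r_i=O_P(1)$. Uniformly over those,
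$$\sqrt m\log\hat r_i=\sqrt m\log r_i-h_n(W_i)+o_P(1),\qquad h_n(w)=\frac1d\sum_jw_j\sqrt m\,e_j(w_j).$$

The measure $m^{-1/2}\sum\delta_{(\sqrt m\log r_i,W_i)}$ converges vaguely in probability to $\mathrm{Leb}\otimes H$. Indeed, its mean converges because $\sqrt m\,\Delta(n/m)\to0$, and its variance on compact sets is $O(m^{-1/2})$. The two index sets thus differ in $O_P(\sqrt m)$ elements. The limit of $h_n$ is continuous, so its graph is a null set for $\mathrm{Leb}\otimes H$, and
$$m^{-1/2}\sum_if(W_i)\{I(\hat r_i>1)-I(r_i>1)\}=-H(fh_n)+o_P(1).$$

Next consider $m^{-1/2}\sum_K\{f(\hat W_i)-f(W_i)\}$. Replacing $K$ by $\{i:r_i>1\}$ changes it by $o_P(1)$. The indices with $r_i>M$ contribute at most $CM^{-1/2}$ in mean, by (7). On $1<r_i\le M$ we apply (8), and then we let $M\to\infty$.

The bias of $m^{-1/2}\sum f(W_i)I(r_i>1)$ is $O(\sqrt m\,\Delta(n/m))$. Altogether, $m^{-1/2}\{\sum_Kf(\hat W_i)-mHf\}$ converges in law to
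$$\mathbb G(fI\{r>1\})-\frac1d\sum_j\int w_jf(w)B_j(w_j)\,\mathrm dH-\sum_j\int_{r>1}D_jf(w)B_j(z_j)\,\mathrm d\mu.$$
By the definition of $B_j$ and Fubini's theorem, this equals $\mathbb G(\psi_f)$. Applying the result to $1$ and to $f-Hf$ proves the first assertion.

Let $H$ be regular. Then $S\to\Sigma$ in probability, and (2) and (3) give $\hat Hf-Hf=\hat Hf^\perp=\dot Hf^\perp+o_P(k^{-1/2})$, as well as the limit of $T_n$.

Let $\omega$ be the inverse of $\varphi_\alpha'$. It is smooth near zero, with $\omega(0)=\omega'(0)=1$. By convexity, weights of the form $kp_i=\omega(\lambda_0+\lambda^\top\xi_i)$ are optimal as soon as they satisfy (2). At $(\lambda_0,\lambda)=0$, these equations have residual $O_P(k^{-1/2})$ and a Jacobian with nonsingular limit, and their second derivatives are bounded nearby. So they have a solution within $O_P(1/k)$ of the solution of the linearized equations, which is (3). Thus $\max_i|kp_i-k\hat p_i|=O_P(1/k)$, and the remaining claims follow. ∎

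### Proof of Theorem 1

In this proof $p=1+u$, $q=1-u$ and $c_*=1-\log2$. For $f=u$ we have $D_1f=-D_2f=pq/2$.

*Step 1: reduction to a single ray.* Split $uI(r>1)=G_1+G_2$, where
$$G_1=\tfrac p2(u+q\log r)I(r>1),\qquad G_2=\tfrac q2(u-p\log r)I(r>1).$$
Substituting $x=rp$ or $x=rq$ and comparing with (4) gives
$$\int G_j\,a(z_j)\,\mathrm d\mu=\int A_j(z_j)\,a(z_j)\,\mathrm d\mu$$
for every $a\in L^2(x^{-2}\mathrm dx)$ with $a(0)=0$. The same substitution gives $\int_0^\infty A_2(x)x^{-2}\mathrm dx=\int G_2\,\mathrm d\mu=-1/2$.

We subtract the values that $A_1$ and $A_2$ take under complete dependence:
$$g_1=G_1-\tfrac12\log^+z_1,\quad g_2=G_2+\tfrac12\log^+z_2,\quad a_1=A_1-\tfrac12\log^+,\quad a_2=A_2+\tfrac12\log^+.$$
Put $g=g_1+g_2$ and write $a_j$ for $a_j(z_j)$. Then $\psi_u=g-a_1-a_2$ and $\int g_ja_j\,\mathrm d\mu=\int a_j^2\,\mathrm d\mu$. Expanding the square gives $\operatorname{var}\beta(u)=\int J\,\mathrm dH$, where
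$$J(u)=\int_0^\infty\{g^2-(a_1-a_2)^2-2g_2a_1-2g_1a_2\}\,r^{-2}\mathrm dr.$$

We claim that $J(u)\le c_*u^2$, with strict inequality for $0<|u|<1$. Interchanging the coordinates preserves the form of $J$, so we may assume $u\ge0$. The integrand equals $g^2+g_2^2-2ga_2-(a_1-a_2+g_2)^2$. With norms and inner products taken in $L^2(r^{-2}\mathrm dr)$ for fixed $u$, it follows that
$$J(u)\le\|g\|^2+\|g_2\|^2-2\langle g,a_2\rangle.\tag{9}$$
Only the last term depends on $H$.

*Step 2: the two norms.* Let $I_a=I(ra>1)$ and $L_a=\log^+(ra)$. For $a\ge b>0$,
$$\langle I_a,I_b\rangle=\langle I_a,L_b\rangle=b,\quad\langle L_a,I_b\rangle=b\Big(1+\log\frac ab\Big),\quad\langle L_a,L_b\rangle=b\Big(2+\log\frac ab\Big).$$
Since $g=uI_1-\frac12L_p+\frac12L_q$ and $2g_2=quI_1-pqL_1+L_q$, we find
$$\|g\|^2=u-u\log p-\frac q2\log\frac pq=\sum_{l\ge3,\ l\text{ odd}}\frac{u^l}{l(l-1)},\tag{10}$$
$$\|g_2\|^2=\frac q4\,(qu^2+2u+2pq\log q)=qu^2\Big\{\frac u{12}+\sum_{j\ge2}\frac{u^j}{j(j+2)}\Big\}.\tag{11}$$
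At $u=0$ we have $g=g_2=0$. At $u=1$ we have $g_2=a_2=0$ and $\|g\|^2=c_*$. The claim therefore holds at both endpoints, and from now on $0<u<1$.

*Step 3: the cross term.* Put $x=rq$. For $x\ge1$, the function $g$ equals the constant $u-\frac12\log(p/q)$. For $x<1$ it exceeds this constant by
$$h(x)=\tfrac12\min\{\log(1/x),\log(p/q)\}-uI(x\le q).$$
Since $\int_0^\infty a_2(x)x^{-2}\mathrm dx=0$ and $a_2=A_2$ on $(0,1)$,
$$-2\langle g,a_2\rangle=q\int_0^1h(x)\{-2A_2(x)\}\,x^{-2}\mathrm dx.$$
By (4), $-2A_2(x)$ is the average under $H$, with $b=w_2$, of
$$b^2\{b-1+(2-b)\log(x/b)\}\,I(0<b<x).$$
For $0<b<x<1$ we have $b^2(1-b)\le x/4$ and $2b^2\log(x/b)\le x^2/e$. Hence
$$-x/4\le-2A_2(x)\le x^2/e,\qquad0<x<1.$$

Because $\frac12\log(p/q)\ge u$, the negative part of $h$ is $h^-(x)=\{u-\frac12\log(1/x)\}^+I(x\le q)$. Using $\log q\le-u$, we get
$$\int_0^1h^-(x)\,\frac{\mathrm dx}x=\{(u+\tfrac12\log q)^+\}^2\le\frac{u^2}4.$$
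Moreover, $\int_0^1h=\frac12(1-q/p)-uq=u^3/p$. It follows that $\int_0^1h^+\le u^2(u/p+q/4)\le u^2/2$, where we used $1/2-u/p=q/(2p)\ge q/4$. Combining these bounds,
$$-2\langle g,a_2\rangle\le qu^2\Big(\frac1{2e}+\frac1{16}\Big)<\frac{qu^2}4.\tag{12}$$

*Step 4: comparison of coefficients.* By (10),
$$c_*u^2-\|g\|^2=qu^2\sum_{j\ge0}t_ju^j,\qquad t_j=\sum_{l\ge j+3,\ l\text{ odd}}\frac1{l(l-1)}.$$
Here $t_0=c_*>1/4$ and $t_1=t_2=c_*-1/6>1/8$. For $j\ge3$, comparing each odd term with the following even one gives
$$t_j\ge\frac1{2(j+3)}\ge\frac1{j(j+2)}.$$
The series therefore dominates, coefficient by coefficient, the sum of the right-hand sides of (11) and (12). With (9), this proves the claim.

*Step 5: the range.* The claim gives $c(H)<c_*$ unless $H$ is concentrated on $u\in\{-1,0,1\}$. In that case (1) forces $H$ to be the first model of Section 5, for which
$$A_1(x)=-A_2(x)=\pi I(x>2)+\tfrac12(1-\pi)\log^+x.$$
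Then $\psi_u=0$ on the diagonal and $\psi_u=(1-\pi)g$ on the axes. Hence $\operatorname{var}\beta(u)=\pi(1-\pi)^2c_*$, while $H(u^2)=\pi$. This is (5), and its values fill $[0,c_*)$. ∎

### Proof of Theorem 2

By (4), $\psi_f(rw)=\int\Gamma_f(r,w,w')\,\mathrm dH(w')$ for a kernel $\Gamma_f$ that does not involve $H$. The map $(w,w')\mapsto\Gamma_f(\cdot,w,w')$ is continuous from $\mathbb S^2$ to $L^2(r^{-2}\mathrm dr)$. Indeed, dilations act continuously on this space, and the term coming from $A_j$ has squared norm $O(w_jw_j')$, which handles the boundary. So $\int\psi_f\psi_{f'}\,\mathrm d\mu$ is the integral of a continuous function against $H^{\otimes3}$. The covariances of $\beta$ are therefore continuous under weak convergence of $H$.

Take $\tau=1/2$. Under $H_\varepsilon$, let $v$ be uniform on $[-1,1]$ and let $y=\varepsilon(v^2-1/3)$. For small $\varepsilon>0$, this is a regular spectral measure supported in the interior of $\mathbb S$. For $f=v^2$ we have $f^\perp=v^2-1/3-y/\varepsilon$, so
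$$\beta(f^\perp)=\beta(f)-\beta(y)/\varepsilon.$$
As $\varepsilon\to0$, the variance of $\beta(f)$ stays bounded. The variance of $\beta(y)$ tends to its value at $H_0$, which is positive by Lemma 1 in Appendix B. Hence $\operatorname{var}\beta(f^\perp)\to\infty$ and $\operatorname{var}\beta(y)/H_\varepsilon(y^2)\to\infty$. The last ratio is a lower bound for the largest eigenvalue.

Fix $\varepsilon$ so that both inequalities of the theorem hold. Convolve $H_\varepsilon$ with a narrow, smooth, centered kernel, and mix the result with a small multiple of the uniform law on $\mathbb S$. These operations preserve (1) and, by continuity, the two inequalities. ∎

### Proof of Theorem 3

The positivity of $\kappa$ and the nondegeneracy are part of Lemma 1. Put $v_i=v(\hat W_i)$ and $y_i=y(\hat W_i)$. By Proposition 1, the averages of $v$, $y$, $vy$, $f^\perp$, $f^\perp v$ and $f^\perp y$ are all $O_P(m^{-1/2})$.

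Write $k\hat p_i=1+a_i$, where
$$a_i=\lambda_0+\lambda_1v_i+by_i,\qquad\lambda=(\lambda_0,\lambda_1).\tag{13}$$
The constraints are $\bar a=0$, $\overline{av}=-\bar v$ and $\overline{ay}=-\bar y$. The first two give $\|\lambda\|=(1+|b|)O_P(m^{-1/2})$. The third then reads
$$b\,\overline{y^2}=-\bar y+(1+|b|)O_P(1/m).$$
By Lemma 2(b),
$$b\,(\log m)/\sqrt m=-\sqrt m\,\bar y/\kappa+o_P(1),\qquad\lambda=O_P(1/\log m).$$
The two limits now follow from Proposition 1, since
$$\hat Hf-Hf=\overline{(1+a)f^\perp}=b\,\overline{f^\perp y}+O_P(m^{-1/2}),\qquad T_n=-k(\lambda_1\bar v+b\bar y).$$
Finally, $|b|\to\infty$ in probability, so Lemma 2(d) gives $\min_ia_i\to-\infty$. ∎

### Proof of Theorem 4

*Step 1: existence.* By Lemma 2(a), for some $c>0$ there are, with probability tending to one, exceedances with $v_i>c$ and with $v_i<-c$ whose $y_i$ are $o_P(1)$. Add the two points supplied by Lemma 2(d). The convex hull of these four points contains a disc about the origin whose radius is bounded away from zero in probability.

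Since $(\bar v,\bar y)=O_P(m^{-1/2})$, we obtain positive weights satisfying (2) by mixing the uniform weights with a total mass $O_P(m^{-1/2})$ on the four points. So $\hat H_\alpha$ exists. By the Kuhn–Tucker conditions, its weights are $kp_i=\omega(a_i)$, with $a_i$ of the form (13). Here $\omega$ is the inverse of $\varphi_\alpha'$, extended by zero to the left when $\alpha>1$.

*Step 2: upper bounds for $\alpha<2$.* Let $\delta=\varphi_\alpha(\sqrt m)/m$, which has the order stated in the theorem. Comparison with the weights of Step 1 gives
$$\overline{\varphi_\alpha(\omega(a))}=O_P(\delta).\tag{14}$$
Consequently, all but a vanishing fraction of the $a_i$ are close to zero. We can therefore choose two indices, with $v_i>c$ and $v_i<-c$ respectively, at which $a_i=o_P(1)$ and $y_i=O_P(m^{-1/2})$. This shows that
$$\|\lambda\|\le o_P(1)+|b|\,O_P(m^{-1/2}).$$
Equation (14) also gives $\max_i\omega(a_i)=O_P(\sqrt m)$, whence $\max_ia_i\le O_P(\sqrt m\,\delta)$. By Lemma 2(d), it follows that $b=O_P(\sqrt m\,\delta)$ and $\lambda=o_P(1)$.

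Put $\rho(a)=\omega(a)-1-a$, which is nonnegative because $\omega$ is convex. Fix $L>1$. If $\omega(a)\le L$, then $\rho(a)\le C_L|a|^{3/2}$. Otherwise $\rho(a)\le\omega(a)\le\{L/\varphi_\alpha(L)\}\varphi_\alpha(\omega(a))$. By (14) and Lemma 2(a),
$$\overline{\rho(a)}\le C_L\{\|\lambda\|^{3/2}+O_P(\delta^{3/2})\}+\frac L{\varphi_\alpha(L)}\,O_P(\delta).$$
The constraints $\overline{\omega(a)}=1$ and $\overline{\omega(a)v}=0$ give $\|\lambda\|\le O_P(\delta)+O_P(1)\,\overline{\rho(a)}$. Since $\lambda=o_P(1)$, we conclude that $\lambda$ and $\overline{\rho(a)}$ are both $O_P(\delta)$. If $\alpha\ge1$, then $L/\varphi_\alpha(L)\to0$ as $L\to\infty$, so even $\overline{\rho(a)}=o_P(\delta)$. Finally,
$$\hat H_\alpha f-Hf=b\,\overline{f^\perp y}+O_P(m^{-1/2})+O\big(\overline{\rho(a)}\big)=O_P(\delta).\tag{15}$$

*Step 3: lower bounds for $1\le\alpha<2$.* By Lemma 1, both $\bar y$ and $\overline{f^\perp y}$ are $\asymp_Pm^{-1/2}$. In view of (15), it suffices to prove $\sqrt m\,\delta/b=O_P(1)$. The remaining constraint and Lemma 2(a, b) give
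$$|\bar y|\le\overline{|\omega(a)-1|\,|y|},\qquad\overline{|ay|}=O_P(\delta m^{-1/2}\log m).$$

If $1<\alpha<2$, then $|\omega(a)-1|\le C(|a|+|a|^\gamma)$ with $\gamma=1/(\alpha-1)>1$. Lemma 2(c) with $s=\gamma+1$ yields
$$|\bar y|\le o_P(m^{-1/2})+|b|^\gamma\,O_P(1/m).$$
Hence $m^{(\alpha-1)/2}/b=O_P(1)$, as required.

If $\alpha=1$, then $|\omega(a)-1|\le|a|e^{|a|}$. Since $|y_i|\le3$, we get $|\bar y|\le e^{3|b|}O_P(m^{-1}\log^2m)$. So $|b|\ge(\log m)/7$ with probability tending to one.

*Step 4: inconsistency for $\alpha>2$.* Let $s=\alpha/(\alpha-1)<2$, and let $\Omega$ be a primitive of $\omega$. It is convex and $O(1+|a|^s)$. For a law $P$ of a pair $(w,\eta)\in\mathbb S\times\mathbb R$ with finite $s$-th moment, put $a=\lambda_0+\lambda_1v(w)+b\eta$ and
$$\Psi_P(\lambda,b)=\int\Omega(a)\,\mathrm dP-\lambda_0,\qquad\mathcal E_P(\lambda,b)=\int f^\perp\omega(a)\,\mathrm dP.$$
Both are continuous in $P$ for the Wasserstein distance of order $s$, locally uniformly in $(\lambda,b)$.

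Let $P_n$, $P_Y$ and $\nu$ be as in Appendix B. After rescaling $b$ by $\sqrt m$, the constraints say that the multipliers of $\hat H_\alpha$ minimize the convex function $\Psi_{P_n}$. The error $\hat H_\alpha f-Hf$ is the value of $\mathcal E_{P_n}$ at that minimizer.

The field $Y$ is a centered Gaussian element of $L^s(\nu)$, so its support $\mathcal S$ is a closed linear subspace (Bogachev, 1998, §3.6). For bounded $\chi\in L^2(\mu)$, the function $Y_\chi=E\{\mathbb G(\chi)Y\}$ belongs to $\mathcal S$. It is bounded, since $|E\,\mathbb G(\chi)B_j(x)|\le\|\chi\|_\infty$. Furthermore,
$$\Big(\int Y_\chi\,\mathrm d\nu,\ \int f^\perp Y_\chi\,\mathrm d\nu\Big)=\Big(\int\psi_y\chi\,\mathrm d\mu,\ \int\psi_{f^\perp y}\chi\,\mathrm d\mu\Big).$$
By Lemma 1 this pair takes every value in $\mathbb R^2$. Choose bounded $Y_1,Y_2\in\mathcal S$ for which it equals $(0,1)$ and $(1,0)$. Let $P^t$ be the law of $(w,Y_1+tY_2)$ under $\nu$.

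The gradient of $\Psi_{P^t}$ at the origin is $(0,0,t)$. For $t=0$, its Hessian there is the Gram matrix of $1,v,Y_1$, which is nonsingular because $\int f^\perp Y_1\,\mathrm d\nu\ne0$. By the implicit function theorem and convexity, $\Psi_{P^t}$ has a unique minimizer for small $t$. It satisfies $\lambda=O(t)$ and $b=-c't+O(t^2)$ with $c'>0$. At this minimizer $\mathcal E_{P^t}=b+O(t^2)$, which is nonzero for a fixed small $t\ne0$.

By continuity and convexity, there are $\varepsilon>0$ and an open neighborhood $\mathcal U$ of $P^t$ such that $|\mathcal E_P|>\varepsilon$ at every minimizer of $\Psi_P$, for all $P\in\mathcal U$. Since $Y_1+tY_2\in\mathcal S$, we have $\Pr(P_Y\in\mathcal U)>0$. Lemma 2(a) and the portmanteau theorem give
$$\liminf_n\Pr(|\hat H_\alpha f-Hf|>\varepsilon)\ge\Pr(P_Y\in\mathcal U)>0.\qquad∎$$

## Appendix B: Pseudo-Angles near a Chord

Let $H$ be as in Condition S, and let $\nu$ be the restriction of $\mu$ to $\{r>1\}$, a probability measure. We have $D_jy=w_j(\theta_j-y/3)$. On the chord, therefore, $fy=0$ and $D_j(fy)=f\theta_jw_j$. It follows that
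$$\beta(fy)=\int f(w)Y(z)\,\mathrm d\nu.\tag{16}$$
The homogeneity of $\mu$ gives $E\,Y(rw)^2=r\,E\,Y(w)^2$.

**Lemma 1.** *If $\beta(fy)=0$ almost surely, then $f$ is orthogonal to $1$, $v$ and $v^2$ in $L^2(H)$. Consequently $\operatorname{var}\beta(y)>0$, $\kappa>0$, and $(\beta(y),\beta(f^\perp y))$ is nondegenerate for curved $f$.*

*Proof.* For the test function $fy$, formula (4) gives the continuous functions
$$A_j(x)=\theta_j\int fw_j^2\log^+(x/w_j)\,\mathrm dH.$$
By assumption, $\sum_jA_j(z_j)$ vanishes on the support of $\mu$. Put $c_j=\theta_jH(fw_j^2)$. For $w$ in the support of $H$ with positive coordinates and for large $r$, the sum $\sum_jc_j\log(rw_j)$ then depends neither on $r$ nor on $w$.

Hence $\sum_jc_j=0$, and $c_1s+c_3\log(\tau e^s+1-\tau)$ takes the same value at three distinct points $s=\log(w_1/w_2)$. The logarithmic term is strictly convex, so $c_3=0$, and then $c_1=c_2=0$. On the chord, $w_1^2,w_2^2,w_3^2$ span the polynomials in $v$ of degree at most two. This proves the first claim.

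Apply it to the linear combinations of $1$ and $f^\perp$ to obtain the statements on $\beta$. If $\kappa$ were zero, then (16) would give $\beta(y)=0$. ∎

Let $P_n$ be the empirical law of $(\hat W_i,\sqrt m\,y_i)$, $i\in K$. Let $P_Y$ be the law of $(w,Y)$ under $\nu$, which is random through $Y$.

**Lemma 2.** *Under Condition S:*

(a) *For $1\le s<2$, $P_n\rightsquigarrow P_Y$ in the Wasserstein space of order $s$. In particular, $\overline{|y|^s}=O_P(m^{-s/2})$.*

(b) *$\sum_Ky_i^2/\log m\to\kappa$ in probability.*

(c) *For $s>2$, $\sum_K|y_i|^s=O_P(1)$.*

(d) *Both $\max_Ky_i$ and $\max_K(-y_i)$ are positive and bounded away from zero in probability.*

*Proof.* Put $\zeta_i=-\sum_j\theta_jW_{ij}e_{ij}$. By (8),
$$|y_i|\le|y(W_i)|+C(1\wedge\epsilon_i),\qquad|y_i-\zeta_i|\le C\{|y(W_i)|+\epsilon_i^2\}.\tag{17}$$
Since $H|y|=0$,
$$E\sum_{r_i>1/2}|y(W_i)|\le Cm\,\Delta(n/m)\to0.$$
The terms $y(W_i)$ are thus negligible in (a)–(c). So are the $O_P(\sqrt m)$ indices in which $K$ and $\{i:r_i>1\}$ differ, because there $\epsilon_i=O_P(m^{-1/2})$ uniformly.

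(a) On $\{1<r_i\le M\}$, relations (6), (8) and (17) allow us to replace $(\hat W_i,\sqrt m\,y_i)$ by $(W_i,\sqrt m\,\zeta_i)$. Convergence on this set follows from that of $m^{-1}\sum\delta_{Z_i}$ and $\sqrt m\,e_j$. By (7), the indices with $r_i>M$ contribute $O_P(M^{s/2-1})$ to the mass and to the $s$-th moment. The same bound holds for $P_Y$. Let $M\to\infty$.

(c) There are $O_P(1)$ indices with $r_i>m$. For the others, (6) and $nP(r_1>x)\le3m/x$ give
$$E\sum_{1<r_i\le m}\epsilon_i^s=O(1),\qquad s>2.\tag{18}$$

(b) Let $L=\lfloor\log m\rfloor$ and $Q_l=\sum_i\zeta_i^2I(e^{l-1}<r_i\le e^l)$. There are $O_P(1)$ indices with $r_i>e^L$. By (17) and (18) with $s=4$, the square roots of $\sum_Ky_i^2$ and $\sum_{l=1}^LQ_l$ differ by $O_P(1)$. It remains to show that $L^{-1}\sum_lQ_l\to\kappa$.

The $\zeta_i$ do not depend on $m$, so $Q_l$ is the statistic $Q_1$ computed at level $me^{1-l}$. Along any sequence of pairs with $l'-l\to\infty$ and $L-l'\to\infty$, the variables $Q_l$ and $Q_{l'}$ therefore converge to independent copies of $\int_{1<r\le e}Y^2\,\mathrm d\mu$. This integral has mean $\kappa\int_1^er^{-1}\mathrm dr=\kappa$.

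Moreover,
$$Q_l\le C\,\#\{i:r_i>e^{l-1}\}\,\max_j\sup_{x\le3e^l}e_j(x)^2.$$
By (6), binomial moment bounds and the Cauchy–Schwarz inequality, $EQ_l^4$ is bounded uniformly in $n$ and $l\le L$. Hence $E(Q_l-\kappa)(Q_{l'}-\kappa)$ is bounded, and it tends to zero uniformly over the pairs with $l'-l\ge\sqrt L$ and $L-l'\ge\sqrt L$. The remaining pairs with $l\le l'$ number $o(L^2)$. So $L^{-1}\sum_lQ_l\to\kappa$ in mean square.

(d) Let $\varepsilon_n\downarrow0$ and fix an integer $J$. Choose levels $m_1<\dots<m_J\le m$ such that $m_1\to\infty$, $m_j/m_{j+1}\to0$ and $\varepsilon_n\sqrt{m_J}\to0$. Let $\bar y^{(j)}$ be the average of the $y_i$ over the exceedances at level $m_j$. These exceedances form a subset of $K$.

Since $\Delta$ is nonincreasing, Proposition 1 applies at each level. Its proof and the independence across levels show that the variables $\sqrt{m_j}\,\bar y^{(j)}$ converge to independent copies of $\beta(y)$, which is centered and nondegenerate. Therefore
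$$\limsup_n\Pr\Big(\max_Ky_i\le\varepsilon_n\Big)\le\lim_n\Pr\Big(\max_j\bar y^{(j)}\le\varepsilon_n\Big)=2^{-J}.$$
As $J$ and the sequence $\varepsilon_n$ are arbitrary, the claim follows. The argument for $-y_i$ is the same. ∎

## References

Baggerly, K. A. (1998). Empirical likelihood as a goodness-of-fit measure. *Biometrika* 85: 535–547.

Belzile, L., et al. *mev: Modelling of Extreme Values.* R package, CRAN.

Bogachev, V. I. (1998). *Gaussian Measures.* Providence: American Mathematical Society.

Clémençon, S., Jalalzai, H., Lhaut, S., Sabourin, A., Segers, J. (2023). Concentration bounds for the empirical angular measure with statistical learning applications. *Bernoulli* 29: 2797–2827.

Cressie, N., Read, T. R. C. (1984). Multinomial goodness-of-fit tests. *J. R. Statist. Soc.* B 46: 440–464.

de Carvalho, M., Oumow, B., Segers, J., Warchoł, M. (2013). A Euclidean likelihood estimator for bivariate tail dependence. *Commun. Statist. Theory Meth.* 42: 1176–1192.

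de Haan, L., Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* New York: Springer.

Einmahl, J. H. J., de Haan, L., Piterbarg, V. I. (2001). Nonparametric estimation of the spectral measure of an extreme value distribution. *Ann. Statist.* 29: 1401–1423.

Einmahl, J. H. J., Segers, J. (2009). Maximum empirical likelihood estimation of the spectral measure of an extreme-value distribution. *Ann. Statist.* 37: 2953–2989.

Genest, C., Segers, J. (2010). On the covariance of the asymptotic empirical copula process. *J. Mult. Anal.* 101: 1837–1845.

Hjort, N. L., McKeague, I. W., Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* 37: 1079–1111.

Lhaut, S., Segers, J. (2023). An asymptotic expansion of the empirical angular measure for bivariate extremal dependence. arXiv:2305.16733.

Lhaut, S., Segers, J. (2024). Testing parametric models for the angular measure for bivariate extremes. arXiv:2411.12673.

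Owen, A. B. (2001). *Empirical Likelihood.* Boca Raton: Chapman and Hall.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Ann. Statist.* 35: 634–672.
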